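# Hidden Row-Wise Scale Invariance: A Sharp Threshold for Training Transformers at Fixed Row Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Nora and related optimizers discard the radial gradient of every weight row. Nora's guarantee extends to the true gradient under the assumption that the loss is invariant to rescaling each row, which is false for LLaMA. We prove that LLaMA has this invariance in a hidden form, up to a sharp threshold. Let $d$ be the width, $L$ the depth and $h$ the MLP width. If $Lh\le d(d-1)/2$, then at almost every weight setting, any small change of the row norms can be made without changing the computed function. At such weights, for any data, a constrained local minimum is an unconstrained one. If $Lh>d(d-1)/2$ and the vocabulary is large, almost every weight setting is a spurious local minimum for some text distribution. Standard LLaMA models lie well below the threshold. Near wide random weights with non-constant gains, the true gradient is at most $O(\sqrt L)$ times the projected one, and this order is optimal. Finally, without any genericity assumption, every well-scaled constrained local minimum has true gradient $\tilde O(d^{-1/2})$ times the curvature.

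## 1 Introduction

Several optimizers prevent the norms of weight rows from being learned. Nora, proposed by Yuan et al. [1], projects each momentum row orthogonally to its weight row and then normalizes it, as in RMNP [2]. Without weight decay, a nonzero step gives $\|w_{t+1}\|^2=\|w_t\|^2+\eta_t^2$. Every row norm is therefore set by the initialization and the schedule, independently of the data.

This leaves a gap in the theory. The convergence theorem of [1] bounds only the projected gradient. Its corollary reaches the true gradient by assuming $f(Dw)=f(w)$ for all positive diagonal $D$. The LLaMA models [3] trained in [1] violate this assumption, since doubling a query row or a gate row changes the output. Hägele et al. [4] further argue that a Transformer has too few normalization gains to replace its row magnitudes. It is thus unclear whether a point at which Nora stops is stationary for the model being trained.

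Our starting point is that a row can be rescaled while other parameters compensate. Gains alone are too few, but they can act together with rotations of the residual stream, which supply $d(d-1)/2$ further degrees of freedom. We make three contributions:

- We prove that all row norms of LLaMA are generically locally redundant when $Lh\le d(d-1)/2$, and that fixing them creates spurious local minima beyond this threshold.
- We determine the cost of the projection near random weights. It is of order $\sqrt L$ and does not grow with the width.
- We bound the true gradient at every well-scaled second-order stationary point of the constrained problem, including the points that a generic statement excludes.

## 2 Notations

**Architecture.** Let $N(x)=x/\sqrt{\|x\|^2/d+\varepsilon}$ with $\varepsilon>0$. Tokens are embedded as columns of a matrix $E$. Each of the $L$ layers has an attention sublayer followed by an MLP sublayer. A sublayer has its own gain $\Gamma=\operatorname{diag}(\gamma)$, forms $y_t=\Gamma N(x_t)$, and adds to the state $x_t\in\mathbb R^d$ the branch

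$$\sum_a O_a\sum_{s\le t}\operatorname{softmax}_s\!\Big(\tfrac{\langle \Pi^tQ_ay_t,\Pi^sK_ay_s\rangle}{\sqrt p}\Big)V_ay_s\qquad\text{or}\qquad W_D\big(\operatorname{SiLU}(W_Gy_t)\odot W_Uy_t\big).$$

There are $d/p\ge2$ heads of even dimension $p$, whose blocks form the $d\times d$ matrices $W_Q,W_K,W_V,W_O$. The RoPE matrix $\Pi$ rotates $p/2$ coordinate planes by distinct angles in $(0,\pi)$. The MLP width satisfies $h\ge d$. The logits are $FN(x_t)$, where $F$ is untied and absorbs the final gain. A *loss* $f$ is any $C^2$ function of the next-token distributions on finitely many prompts.

**Constraints.** We call $W_Q,W_K,W_V,W_G,W_U$ *read* matrices and $W_O,W_D$ *write* matrices. Their rows $w_1,\dots,w_m$ are constrained, where $m=L(5d+2h)$. As in [1], the gains, $E$ and $F$ are free. Let $\Theta$ be the set of parameters with all $w_i\neq0$, and let $\mathcal M_\rho=\{\theta:\|w_i\|=\rho_i\text{ for all }i\}$. Unmarked norms are Euclidean or Frobenius, and $\hat w=w/\|w\|$.

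For a parameter direction $Y$, define

$$\operatorname{rad}_i(Y)=\frac{\langle Y_i,w_i\rangle}{\|w_i\|^2},\qquad r_i=\langle\nabla_{w_i}f,w_i\rangle .$$

The projected gradient $\mathcal G$ is $\nabla f$ with $r_iw_i/\|w_i\|^2$ removed from each constrained row. A point is *second-order stationary* on $\mathcal M_\rho$ if $f$ has zero first and nonnegative second derivative along every smooth curve in $\mathcal M_\rho$ through it. Every constrained local minimum has this property. Finally, $d_*=d(d-1)/2$, and $\operatorname{spr}(\Gamma)$ is the variance of the $d$ numbers $\log|\gamma_k|$.

## 3 Related Work

### 3.1 Row-Constrained Optimizers

Nero [5] and EDM2 [6] fix the norm of each neuron. An et al. [7] study several manifold constraints for language models, including row constraints. Like [1], they bound the gradient on the manifold. Muown [8] and magnitude–direction decoupling [4] instead make row magnitudes explicit variables. We know of no earlier bound on the discarded radial gradient of a Transformer.

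### 3.2 Symmetries of Transformers

All the symmetries we use are known. Rotation of the residual stream underlies SliceGPT [9] and motivates the optimizer ARO [10]. Konda [11] studies the identifiability of LLaMA-style decoders up to their gauge group. Our lower bounds need an infinitesimal form of identifiability (Lemma A.2), which we prove for completeness and do not claim as new. Kunin et al. [12] develop the identities that symmetries impose on gradients and Hessians. Our question is how these symmetries act on row norms.

### 3.3 Landscapes of Constrained Problems

Levin, Kileel and Boumal [13] describe when stationary points and local minima transfer through a smooth parametrization. Our positive results follow that viewpoint. A quadratic dimension count also governs the Burer–Monteiro method [14], where it arises from the rank of a semidefinite solution.

## 4 Hidden Row-Wise Scale Invariance

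### 4.1 Design Concept

When the gains are nonzero, the following maps preserve all next-token distributions.

- **(S1)** For a rotation $R$: $E\to RE$, $F\to FR^\top$, every write matrix $W\to RW$, and every read matrix $W\to W\Gamma R^\top\Gamma^{-1}$.
- **(S2)** In one sublayer, for positive diagonal $B$: $\Gamma\to B^{-1}\Gamma$, and each read matrix $W\to WB$.
- **(S3)** In one MLP, for positive diagonal $B$: $W_U\to BW_U$ and $W_D\to W_DB^{-1}$.
- **(S4)** In one head, for invertible $T$ commuting with $\Pi$: $K_a\to TK_a$ and $Q_a\to T^{-\top}Q_a$. Such a $T$ scales and rotates each RoPE plane.
- **(S5)** In one head, for invertible $T$: $V_a\to TV_a$ and $O_a\to O_aT^{-1}$.
- **(S6)** Add one common vector to all rows of $F$.

Let $\mathfrak g_\theta$ be the span of their infinitesimal generators at $\theta$. Since $\nabla f\perp\mathfrak g_\theta$,

$$\sum_i r_i\operatorname{rad}_i(\xi)=-\langle\mathcal G,\xi\rangle\qquad(\xi\in\mathfrak g_\theta).\tag{1}$$

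If $\operatorname{rad}:\mathfrak g_\theta\to\mathbb R^m$ is onto, the projected gradient therefore determines the radial one.

**Within a layer**, (S2)–(S5) can control at most $5d+h$ of the $5d+2h$ row norms. This leaves one uncontrolled norm per MLP neuron.

**Across layers**, the rotation $R=e^{t\Omega}$, with $\Omega^\top=-\Omega$, changes the norm of a read row at the relative rate

$$-\sum_{k<l}\Omega_{kl}\Delta_{kl}\hat w_k\hat w_l,\qquad \Delta_{kl}=\frac{\gamma_k}{\gamma_l}-\frac{\gamma_l}{\gamma_k}.\tag{2}$$

So rotations change these norms once the gains differ. The $d_*$ rotation parameters must serve all $Lh$ neurons, and we show that this count is exact.

| Model | $d$ | $L$ | $h$ | $Lh$ | $d_*$ |
|---|---|---|---|---|---|
| 60M [1] | 512 | 8 | 1,376 | 11,008 | 130,816 |
| 135M [1] | 768 | 12 | 2,048 | 24,576 | 294,528 |
| 7B [3] | 4,096 | 32 | 11,008 | 352,256 | 8,386,560 |

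*Table 1: Standard models are below the threshold by more than a factor of ten.*

### 4.2 Theoretical Analysis

#### 4.2.1 Scaling in Width and Depth

**Theorem 4.1 (Sharp Threshold).**

**(a)** *Suppose $Lh\le d(d-1)/2$. There is a closed set $\mathcal Z\subset\Theta$, depending only on the architecture and of measure zero in every $\mathcal M_\rho$, such that each $\theta\in\mathcal M_\rho\setminus\mathcal Z$ has the following properties.*

1. *For all $(\theta',\rho')$ near $(\theta,\rho)$, some $\theta''\in\mathcal M_{\rho'}$ has the same next-token distribution as $\theta'$ on every prompt. Moreover, $\theta''\to\theta$ as $(\theta',\rho')\to(\theta,\rho)$.*
2. *Every loss satisfies $\|\nabla f(\theta)\|\le C(\theta)\|\mathcal G(\theta)\|$. The function $C$ is independent of the loss and locally bounded off $\mathcal Z$.*
3. *For every loss, if $\theta$ is a local minimum on $\mathcal M_\rho$, it is a local minimum on $\Theta$.*

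**(b)** *Suppose $Lh>d(d-1)/2$ and the vocabulary is sufficiently large. For almost every $\theta\in\Theta$, there is a distribution on three-token texts whose next-token cross-entropy $f$ has $\nabla f(\theta)\ne0$, although $\theta$ is a local minimum of $f$ on its manifold $\mathcal M_\rho$.*

Part (a) replaces the invariance assumption of [1]. On any compact subset of $\Theta\setminus\mathcal Z$, a convergence rate for the projected gradient is also a rate for the true gradient. To be useful at scale, the constant should not grow with the width. Below, $c,C>0$ depend only on a fixed bound $M\ge1$.

**Theorem 4.2 (Cost of the Projection).** *Let $h\le Md$. Form $\theta^\circ$ by drawing the constrained rows independently and uniformly from unit spheres. Fix its free parameters so that $\|E\|_{\rm op},\|F\|_{\rm op}\le M$, and so that every gain satisfies $1/M\le|\gamma_k|\le M$ and $\operatorname{spr}(\Gamma)\ge1/M$. Let $\mathcal B$ be the set where each parameter matrix is within $c/\sqrt L$ of its value in $\theta^\circ$, in operator norm. With probability at least $1-CL^4/d$,*

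$$\|\nabla f(\theta)\|\le C\sqrt L\,\|\mathcal G(\theta)\|\qquad\text{for every }\theta\in\mathcal B\text{ and every loss}.$$

*If also $h\ge2d$ and the vocabulary is sufficiently large, then on the same event almost every $\theta\in\mathcal B$ admits a cross-entropy loss with $\nabla f(\theta)\neq0$ and $\|\nabla f(\theta)\|\ge c\sqrt L\,\|\mathcal G(\theta)\|$.*

#### 4.2.2 Convergence Analysis

Training need not end at a generic point. For instance, constant gains lie in $\mathcal Z$ when $h>d$. We handle such points with second-order information. Put

$$\delta=\sqrt{(\log m)/d},$$

and let $\rho_W$ be the smallest row norm of a constrained matrix $W$.

**Assumption 4.3 (Well-scaled weights).**

- (a) Every constrained matrix has $\|W\|_{\rm op}\le M\rho_W$. Every row of a write matrix has norm at most $(1+M\delta)\rho_W$.
- (b) In each sublayer, the gains are nonzero and $|\gamma_k/\gamma_l|\le M$.
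- (c) Each sublayer is *spread*, meaning $\operatorname{spr}(\Gamma)\ge1/M$, or *flat*, meaning $\|\hat w_i\|_4^4\le M/d$ for all its read rows.

These conditions are deterministic and allow repeated or correlated rows. Nora preserves the near-equality of row norms in (a), because it adds the same amount to their squares.

We measure curvature in the spectral geometry used for Muon. With $Y$ ranging over directions supported on the constrained matrices, set

$$\kappa=\sup\big\{\nabla^2f(\theta)[Y,Y]:\ \|Y_W\|_{\rm op}\le\rho_W\text{ for every }W\big\}.$$

**Theorem 4.4 (True Gradient at Constrained Minima).** *Let $\delta\le c$, and let $f$ be any loss. If $\theta$ is second-order stationary on $\mathcal M_\rho$ and satisfies Assumption 4.3, then*

$$\sum_{i=1}^m\|w_i\|\,\|\nabla_{w_i}f(\theta)\|\ \le\ C\kappa\sqrt{\frac{\log m}{d}}.$$

For unit rows, the left side is the $\|\cdot\|_{1,2}$ measure of [1], applied to the unprojected gradient of the whole network. The theorem holds on both sides of the threshold.

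To connect it with the algorithm, consider *smoothed full-batch Nora*:

$$v_{t+1}=\beta v_t+(1-\beta)\nabla f(\theta_t),\qquad w_{t+1,i}=w_{t,i}-\eta\,\frac{v^{\perp}_{t+1,i}}{\sqrt{\|v^\perp_{t+1,i}\|^2+\epsilon_0^2}}.$$

Here $\perp$ denotes projection orthogonal to $w_{t,i}$. Free parameters move by $-(\eta/\epsilon_0)v_{t+1}$.

**Corollary 4.5 (Limits of Nora).** *Let $f$ be a cross-entropy loss, $\eta,\epsilon_0>0$ and $0<\beta<1$. For almost every $(\theta_0,v_0)$, if $\theta_t$ converges, its limit is second-order stationary on its manifold. Hence the limit obeys the bound of Theorem 4.4 whenever it is well scaled and $\delta\le c$.*

**Proof sketch.** For Theorem 4.1, the symmetries within a layer control all rows except the gate rows, and each generic gate row then uses exactly one rotation parameter. For Theorem 4.2, the functionals (2) are nearly orthogonal, while a rotation moves all $L$ layers at once. For Theorem 4.4, a random symmetry moves rows by a constant amount but changes their norms by only $O(\delta)$, so it is almost a flat direction of the constrained problem. Its mixed second derivative with a suitable second direction is proportional to the radial gradient. This produces negative curvature unless that gradient is small. Appendix A contains the full proofs.

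### 4.3 Compared with Learnable Row Gains

The methods of [4, 8] attach a learnable magnitude to each row. Below the threshold, Theorem 4.1 shows that these variables add no new functions near a generic LLaMA. They can still change the optimization: by Theorem 4.2, the gradient they expose can be of order $\sqrt L$ times larger than the projected one. They may also reach distant row-norm profiles, which our local results do not address. The experiments in [4] use additional normalization layers, which change the symmetries and are not covered here.

## 5 Conclusion

Row-wise scale invariance fails for LLaMA, but its consequence for stationarity holds generically up to the sharp threshold $Lh=d(d-1)/2$. Near random weights, the cost of the projection grows with depth and not with width. At arbitrary well-scaled local minima, the discarded gradient vanishes relative to the curvature as the width grows. We have not proved saddle avoidance for unsmoothed stochastic Nora, and we do not know whether the exponent in Theorem 4.4 is optimal.

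## Appendix A. Proofs of the Theorems

### A.1 Preliminaries

#### A.1.1 Setup

Since $|\sinh x|\ge|x|$, for every $k$ we have

$$\frac1d\sum_l\Delta_{kl}^2\ge\frac4d\sum_l\big(\log|\gamma_k|-\log|\gamma_l|\big)^2\ge4\operatorname{spr}(\Gamma).\tag{3}$$

The scalar generators in (S3) and (S5) are purely radial. So (1) gives, in each layer and at every point,

$$\sum_{i\in W_D}r_i=\sum_{i\in W_U}r_i,\qquad\sum_{i\in W_O}r_i=\sum_{i\in W_V}r_i.\tag{4}$$

Let $r^\circ$ be $r$ with the mean subtracted within each write matrix. By (4) and, for the second bound, Cauchy–Schwarz,

$$\|r\|_1\le2\|r^\circ\|_1,\qquad\|r\|^2\le(1+h/d)\|r^\circ\|^2.\tag{5}$$

Let $z(\theta)$ list the logits, centered over the vocabulary, on all prompts of length one or two. This map is real analytic, and $\mathfrak g_\theta\subset\ker Dz(\theta)$.

#### A.1.2 Auxiliary Lemmas

**Lemma A.1 (Rank of the radial action).** *The rank of $\operatorname{rad}:\mathfrak g_\theta\to\mathbb R^m$ is at most $L(5d+h)+\min(Lh,d_*)$. Equality holds outside a closed set $\mathcal Z$ that is null in every $\mathcal M_\rho$.*

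*Proof.* In one layer, (S2), (S3) and (S4) have $2d$, $h$ and $d$ parameters, and (S5) affects only $2d$ rows. (S1) has $d_*$ parameters and (S6) affects no constrained row. The rank is also at most $m$. This proves the upper bound.

Let $\mathcal Z$ consist of the points with a zero gain or smaller rank. After clearing the denominators, the minors of the generator matrix of $\operatorname{rad}$ are polynomials. Each $\mathcal M_\rho$ is a connected analytic manifold, so it suffices to find one point of maximal rank on it. Choose distinct positive gains in each sublayer, and choose the row directions as follows.

*Query and key rows.* Number the $d/2$ RoPE planes of a layer. In plane $j$, let the rows $(q_1,q_2,k_1,k_2)$ point along $(e_{2j-1},e_{2j},e_{2j-1},e_{2j-1})$. The two corresponding generators of (S2) and the two generators of (S4) have radial coefficients

$$(1,0,1,1),\quad(0,1,0,0),\quad(-1,-1,1,1),\quad(0,0,a,-1/a),$$

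where $a=\|k_2\|/\|k_1\|>0$. These vectors are independent, and the generators affect no other query or key row.

*Value and output rows.* Let $W_O$ be diagonal and let all value rows $v_k$ point along $e_1$. A block-diagonal generator $T$ of (S5) gives the coefficient $-T_{kk}$ on output row $k$ and $\sum_lT_{kl}\|v_l\|/\|v_k\|$ on value row $k$. Since $p\ge2$, these can be prescribed freely, without affecting queries or keys.

*Up and down rows.* For $j\le d$, let row $j$ of $W_D$ and of $W_U$ point along $e_j$. Let the other up rows point along $e_1$. Let $b\in\mathbb R^d$ and $u\in\mathbb R^h$ parametrize the generators of (S2) and (S3). The coefficients are $-u_j$ on down rows, $u_j+b_j$ on the first $d$ up rows, and $u_j+b_1$ on the rest. This linear map is bijective.

*Gate rows.* We now control all $L(5d+h)$ other rows. Hence each rotation generator $\Omega$ extends linearly to a symmetry direction with zero coefficient on those rows. The parameters of this extension do not depend on the gate rows. On a gate row $g$ in layer $\ell$, its coefficient is $\hat gB_\ell(\Omega)\hat g^\top$, where $B_\ell(\Omega)$ is symmetric. By (2), its off-diagonal entries are $-\Omega_{kl}\Delta_{kl}/2$. Thus $B_\ell(\Omega)\neq0$ whenever $\Omega\ne0$.

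Choose the gate rows one at a time. If some $\Omega\neq0$ is annihilated by all previous gate functionals, choose the next row so that $\hat gB_\ell(\Omega)\hat g^\top\ne0$. Each such choice increases the rank by one, for a total increase of $\min(Lh,d_*)$. ∎

**Lemma A.2 (Infinitesimal identifiability; compare [11]).** *For a sufficiently large vocabulary, $\ker Dz(\theta)=\mathfrak g_\theta$ on an open set of full measure, and the dimension is constant there.*

*Proof.* If all matrices have full rank, the generators are independent, as one sees by inspecting $E$, the gains, $W_U$, $W_K$, $W_V$ and $F$ in turn. Then

$$\dim\mathfrak g_\theta=D_0+2Ld+d,\qquad D_0=d_*+L(h+d+dp).$$

By analyticity, it suffices to find one $\theta$ whose kernel is no larger. Take unit gains and an injective $F$ whose rows sum to zero. Using (S2) and (S6), restrict to variations that fix the gains and this sum. We must bound the remaining kernel dimension by $D_0$. Dots denote variations.

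*Step 1: the output map.* Put $\Xi=-F^+\dot F$. For a kernel direction, every final state $x$ satisfies $DN(x)\dot x=\Xi N(x)$. Equivalently,

$$\dot x=\chi(x):=DN(x)^{-1}\Xi N(x)=\Xi x+\frac{x^\top\Xi x}{d\varepsilon}\,x.$$

If the final states span $\mathbb R^d$, then $\dot F=-F\Xi$, so $\Xi$ determines $\dot F$.

*Step 2: small branches.* Fix generic base weights for the sublayers. For a pair $x=(x_1,x_2)$, put $y_j=N(x_j)$. An attention branch at the second position equals

$$\sum_aP_a\big[y_2+\sigma(u_a)(y_1-y_2)\big],\qquad u_a=y_2^\top(S_ay_1-S_a'y_2).$$

Here $\sigma$ is the logistic function, $P_a=O_aV_a$, $S_a=Q_a^\top\Pi^{-1}K_a/\sqrt p$ and $S_a'=Q_a^\top K_a/\sqrt p$. Let $A(x)$ be the first attention branch. For a variation $\omega$ of the base weights, let $\alpha(x)$ and $\psi(x_2)$ be the sums of the variations of all attention branches and all MLP branches, respectively. Set $\varphi=\psi-\chi$.

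Multiply the first write matrix by $s$ and all others by $s^2$. Parametrize variations of this network by multiplying the components of $\omega$ by $1$ in the first sublayer, $s^{-1}$ in the other attention sublayers, and $s^{-2}$ in the MLPs. This is a linear bijection for $s\ne0$. On a prompt with embeddings $x_1,x_2$, the chain rule and Step 1 give

$$\dot x_2+\varphi(x_2)+s\big(\alpha(x)+D\varphi(x_2)A(x)+DA(x)[\dot x_1,\dot x_2]\big)=O(s^2).$$

The remainder is linear in the unknown variations. For small $s$, the prompts that repeat one token determine each embedding variation from $(\omega,\Xi)$, with $\dot x_j=-\varphi(x_j)+O(s)$. Subtract the equation for $(x_2,x_2)$, divide by $s$, and let $s\to0$. The limiting system is

$$\mathcal E(x_1,x_2)=\mathcal E(x_2,x_2),\qquad\mathcal E(x)=\alpha(x)+D\varphi(x_2)A(x)-DA(x)[\varphi(x_1),\varphi(x_2)].\tag{6}$$

We show below that (6), imposed on all pairs, has a solution space of dimension at most $D_0$. Finitely many pairs define the same space. Include them, and a basis of $\mathbb R^d$, among the embeddings. For small $s$, the final states then span $\mathbb R^d$, and lower semicontinuity of rank gives the required bound.

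*Step 3: separating poles.* We use an argument in the style of [15]. Let $\ell_j$ be real affine functions whose linear parts are nonzero and pairwise non-proportional. Suppose

$$\sum_j\big[p_j\,\sigma(\ell_j)+q_j\,\sigma'(\ell_j)\big]=0$$

on an open set, where $p_j,q_j$ are polynomials. Then all $p_j$ and $q_j$ vanish. Indeed, the identity extends meromorphically to $\mathbb C^d$. At a generic point of a hyperplane $\ell_j=(2k+1)\pi i$, only term $j$ can be singular. Its double pole forces $q_j$ to vanish on infinitely many parallel hyperplanes, so $q_j=0$. The simple pole then forces $p_j=0$.

*Step 4: the MLPs.* Put $x_2=0$. Then $\varphi(0)=0$, $\mathcal E(0,0)=0$ and $A(x_1,0)=W_OW_Vy_1/2$. Also, $\alpha(x_1,0)$ is linear in $y_1$. Since $W_OW_V$ is invertible and $DN\chi=\Xi N$, equation (6) says that $DN(x_1)\psi(x_1)$ is linear in $y_1$.

As $\|x_1\|\to\infty$, we have $DN(x_1)\to0$ while $\psi$ stays bounded. The linear function therefore vanishes on the sphere $\|y_1\|=\sqrt d$, so $\psi\equiv0$.

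A neuron contributes $o\,(u^\top y)(g^\top y)\sigma(g^\top y)$. Step 3 now gives $\dot g=0$ and zero variation of $ou^\top$. This leaves one dimension per neuron, or $Lh$ in total.

*Step 5: the matrix $\Xi$.* Now $\varphi=-\chi$, and the first and third terms of $\mathcal E$ are bounded. By (6), the vector

$$D\chi(x_2)\big(A(0,x_2)-A(x_2,x_2)\big)=-D\chi(x_2)\,W_O\operatorname{diag}\big(\sigma(u_a)I_p\big)W_V\,y_2$$

is bounded. Take $x_2=\lambda e$ with $\lambda\to\infty$. The factor following $D\chi$ has a nonzero limit, and

$$d\varepsilon\,\lambda^{-2}D\chi(\lambda e)\to qI+ee^\top(\Xi+\Xi^\top),\qquad q=e^\top\Xi e.$$

This matrix has eigenvalues $q$ and $3q$. Boundedness forces $q=0$ for every $e$. So $\Xi$ is antisymmetric and contributes at most $d_*$ dimensions.

*Step 6: attention.* It remains to count solutions with $\Xi=0$. Equation (6) becomes

$$\sum_a\big[\sigma(u_a)\dot P_a+\sigma'(u_a)\dot u_aP_a\big](y_1-y_2)=0,$$

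summed over all heads of all layers. Since $2p\le d$, the row spaces of generic $K_a$ intersect pairwise trivially. For generic $y_2$, the vectors $S_a^\top y_2$ are thus nonzero and non-proportional. Step 3, applied in $y_1$, gives $\dot P_a=0$ and $\dot u_a\equiv0$.

The equation $\dot P_a=0$ leaves $p^2$ dimensions per head. The equation $\dot S_a=0$ gives $\dot K_a=TK_a$ and $\dot Q_a^\top=-Q_a^\top\Pi^{-1}T\Pi$ for some $T$. Finally, $y^\top\dot S_a'y=0$ reads

$$(Q_ay)^\top(T-\Pi^{-1}T\Pi)(K_ay)=0.$$

The pair $(Q_ay,K_ay)$ ranges over $\mathbb R^{2p}$, so $T$ commutes with $\Pi$. This leaves $p$ dimensions per head. Attention contributes $L(dp+d)$ dimensions, and the total is at most $D_0$. ∎

**Lemma A.3 (Realizing a gradient).** *Suppose $\ker Dz(\theta)=\mathfrak g_\theta$ and $\nu\perp\mathfrak g_\theta$. For all small $t\ge0$, there is a distribution on three-token texts whose cross-entropy $f_t=\Phi_t\circ z$ satisfies $\nabla f_t(\theta)=t\nu$. The function $\Phi_t$ is jointly smooth in $t$ and $z$. At $z(\theta)$, the function $\Phi_0$ has zero gradient and positive definite Hessian.*

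*Proof.* Write $\nu=Dz(\theta)^\top\zeta$, where the block $\zeta_\pi$ sums to zero for each prompt $\pi$. Let $p_\pi$ be the model's prediction at $\theta$. Draw the first token uniformly. Define the laws of the second and third tokens successively by

$$q_\pi=p_\pi-t\zeta_\pi/\Pr(\pi).$$

These are positive probability vectors for small $t$. The expected negative log-likelihood of these two tokens is

$$\Phi_t(z)=\sum_\pi\Pr(\pi)\Big[\log\sum_ve^{z_{\pi,v}}-\langle q_\pi,z_\pi\rangle\Big].$$

Its gradient at $z(\theta)$ is $t\zeta$, and its Hessian is positive definite on centered logits. ∎

### A.2 Proof of Theorem 4.1

**(a)** Take $\mathcal Z$ from Lemma A.1. Off $\mathcal Z$, the map $\operatorname{rad}$ is onto.

Composing (S1)–(S6) gives a smooth family of function-preserving maps $g_a$ with $g_0=\mathrm{id}$. The log row norms of $g_a\theta'$ have surjective derivative in $a$ at $(a,\theta')=(0,\theta)$. The implicit function theorem gives a smooth $a(\theta',\rho')$ with $a(\theta,\rho)=0$ and $g_a\theta'\in\mathcal M_{\rho'}$. This proves property 1.

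For property 3, take $\rho'=\rho$. Every $\theta'$ near $\theta$ then has $f(\theta')=f(\theta'')\ge f(\theta)$.

For property 2, a locally bounded right inverse gives $\xi\in\mathfrak g_\theta$ with $\operatorname{rad}(\xi)=r$ and $\|\xi\|\le C'(\theta)\|r\|$. By (1), $\|r\|\le C'(\theta)\|\mathcal G\|$. Now use

$$\|\nabla f\|^2=\|\mathcal G\|^2+\sum_ir_i^2/\|w_i\|^2.\tag{7}$$

**(b)** Let $\theta$ lie in the open full-measure set where the equalities of Lemmas A.1 and A.2 hold. Since $\operatorname{rad}$ is not onto, some $b\neq0$ annihilates its image. Let $\nu$ have constrained rows $b_iw_i/\|w_i\|^2$ and no other components. Then $\nu\perp\mathfrak g_\theta$, and Lemma A.3 gives $\nabla f_t(\theta)=t\nu\ne0$ for small $t>0$. This gradient is normal to $\mathcal M_\rho$.

Near $\theta$, the derivative of $z|_{\mathcal M_\rho}$ has kernel $\mathfrak g\cap\ker\operatorname{rad}$, which has constant dimension. By the constant rank theorem, $z$ maps a neighborhood of $\theta$ in $\mathcal M_\rho$ onto an embedded manifold $\Sigma$. The point $z(\theta)$ is critical for $\Phi_t|_\Sigma$. Its Hessian is positive definite at $t=0$, and hence for small $t$. Therefore $\theta$ is a local minimum of $f_t$ on $\mathcal M_\rho$. ∎

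### A.3 Proof of Theorem 4.2

For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ [16, Corollary 5.35]. Combine this with concentration of Gaussian row norms. Outside an event of probability $CLde^{-cd}$, all constrained matrices have operator norm at most $C$ throughout $\mathcal B$. If $h\ge2d$, then also $\sigma_{\min}(W_G)\ge c$ in every layer.

Identify $\Omega$ with its entries above the diagonal, and let $\xi_\Omega$ be its generator in (S1). Define $\tau_i\in\mathbb R^{d_*}$ by $\operatorname{rad}_i(\xi_\Omega)=\langle\tau_i,\Omega\rangle$, and put $Jr=\sum_ir_i\tau_i$. Since $\|\xi_\Omega\|\le C\sqrt L\|\Omega\|$, equation (1) gives

$$\|Jr\|\le C\sqrt L\,\|\mathcal G\|.\tag{8}$$

**The expected Gram matrix.** At $\theta^\circ$, a read row $w$ has $(\tau_i)_{kl}=-\Delta_{kl}w_kw_l$. A write matrix $W$ with rows $w_k\in\mathbb R^n$ contributes

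$$(J_Wr)_{kl}=(r_k-r_l)\langle w_k,w_l\rangle.$$

Distinct read rows and write matrices give independent, centered contributions. By (3), a read row has

$$\mathbb E\|\tau_i\|^2=\frac{\sum_{k<l}\Delta_{kl}^2}{d(d+2)}\ge c.$$

Also, $\mathbb E\|J_Wr\|^2=(d/n)\|r_W^\circ\|^2$. Hence $\mathbb E\|Jr\|^2\ge c\|r^\circ\|^2$ for each fixed $r$.

**Concentration.** We claim that

$$\mathbb E\|J^\top J-\mathbb EJ^\top J\|_{\rm op}^4\le CL^4/d.\tag{9}$$

Call a centered random vector $x$ *diffuse* if $\|x\|\le C$ and $\|\langle x,y\rangle\|_{L^4}\le C\|y\|/d$ for all $y$. For independent uniform unit vectors $w,w'$ in dimensions at least $d$, both $w\otimes w-\mathbb E(w\otimes w)$ and $w\otimes w'$ are diffuse. To see this, write them using normalized Gaussians. A Gaussian's norm is independent of its direction, and a traceless Gaussian quadratic form with matrix $Y$ has fourth moment at most $C\|Y\|^4$. In particular, each read vector $\tau_i$ is diffuse.

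Let $H$ be the Gram matrix of $n$ independent diffuse vectors, with its diagonal set to zero. In $\operatorname{tr}H^4$, at most $2n^3$ nonzero terms repeat an index. By Hölder's inequality, each has expectation at most $C/d^4$. A term with four distinct indices has expectation equal to the trace of a product of four covariance matrices. Each covariance has operator norm at most $C/d^2$ and trace at most $C$. Thus

$$\mathbb E\|H\|_{\rm op}^4\le C(n^3/d^4+n^4/d^6).\tag{10}$$

We bound the three kinds of blocks in (9).

*Read–read.* With $n\le CLd$, (10) bounds the off-diagonal part by $CL^4/d$. Each diagonal entry is a $C$-Lipschitz function on the sphere, so its centered fourth moment is at most $C/d^2$. The maximum over these entries contributes at most $CL/d$.

*Write–write.* For write matrices $W,W'$, possibly equal, the centered block is a graph Laplacian with weights $\langle x_k,x_l\rangle$, where $x_k=w_k\otimes w_k'-\mathbb E(w_k\otimes w_k')$. By (10), its off-diagonal part has fourth moment at most $C/d$. Given $x_k$, its $k$-th diagonal entry is a sum of independent centered terms with $L^4$ norm at most $C/d$. That entry has fourth moment at most $C/d^2$, so the whole diagonal contributes $C/d$. Summing squared norms over the $(2L)^2$ blocks gives a total $L^4$ norm of at most $CLd^{-1/4}$.

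*Write–read.* Fix a write matrix and let $P=J_WJ_W^\top$. Then $\operatorname{rank}P\le d$ and $\|P\|_{\rm op}\le2\|W\|_{\rm op}^2$. The fourth power of the norm of its block is at most $\sum_{i,j}(\tau_i^\top P\tau_j)^2$, summed over read rows. Given $W$, diffuseness bounds the expectation of a term by $C\|P\|_{\rm op}^2/d^3$ if $i\ne j$, and by $C\|P\|_{\rm op}^2/d^2$ if $i=j$. Since $\mathbb E\|W\|_{\rm op}^4\le C$, the sum has expectation at most $CL^2/d$. The $2L$ blocks together have $L^4$ norm at most $CLd^{-1/4}$.

This proves (9).

**Upper bound.** By Markov's inequality, (9) and (5), with probability at least $1-CL^4/d$ we have $\|J(\theta^\circ)r\|\ge c\|r\|$ for all $r$ satisfying (4).

For general $\theta$, put $\Lambda=\operatorname{diag}(r_i/\|w_i\|^2)$ within each matrix. A read matrix contributes the upper entries of $-\Delta\odot(W^\top\Lambda W)$ to $Jr$. A write matrix contributes those of $\Lambda WW^\top-WW^\top\Lambda$. Operator-norm perturbations of small size $\epsilon$ therefore change $Jr$ by at most

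$$C\epsilon\sum_W\|r_W\|\le C\epsilon\sqrt L\,\|r\|.$$

The lower bound on $J$ persists on $\mathcal B$ if its radius constant is small. Equations (8) and (7) finish the upper bound.

**Lower bound.** Let $\theta\in\mathcal B$ satisfy Lemma A.2. Since $h>d$, there is $b\ne0$, supported on the gate rows of the first layer, with $\sum_ib_i\hat w_{ik}^2=0$ for all $k$. Let $\nu$ have rows $b_iw_i/\|w_i\|^2$.

Take $\xi\in\mathfrak g_\theta$ with rotation part $\Omega$. By the choice of $b$, only this part contributes to $\langle\nu,\xi\rangle$, so $|\langle\nu,\xi\rangle|\le C\|\nu\|\|\Omega\|$. In each layer, the gate component of $\xi$ is $W_G(B-\Gamma\Omega\Gamma^{-1})$ with $B$ diagonal. Its norm is at least $c\|\Omega\|$, so $\|\xi\|\ge c\sqrt L\|\Omega\|$.

The projection $\nu'$ of $\nu$ onto $\mathfrak g_\theta$ thus has norm at most $C\|\nu\|/\sqrt L$. Lemma A.3 gives a loss with gradient $t(\nu-\nu')$. Since $\nu$ is radial, $\|\mathcal G\|\le t\|\nu'\|$. This proves the claim when $L$ exceeds a constant. For bounded $L$, any loss with nonzero gradient suffices, because $\|\nabla f\|\ge\|\mathcal G\|$. ∎

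### A.4 Proof of Theorem 4.4

Use $W/\rho_W$ as the coordinate for each constrained matrix. The symmetries keep their form, so we may assume $\rho_W=1$. Since $\mathcal G=0$, the quantity to bound is $\|r\|_1$.

**Step 1: a second-order inequality.** Let $X$ be a linear map that generates either (S2), possibly in several sublayers, or (S1) with the gains frozen at their values in $\theta$. Then $f(e^{sX}\theta')=f(\theta')$ whenever $\theta'$ has the same gains as $\theta$. Let $Z$ be supported on the constrained matrices, and define

$$a_i=\operatorname{rad}_i(X\theta+Z),\qquad c_i=\frac{\|(X\theta+Z)_i\|^2}{\|w_i\|^2}+\operatorname{rad}_i(X^2\theta+2XZ).$$

Let $A$ multiply constrained row $i$ by $a_i$ and annihilate the free parameters. We claim that

$$\sum_ir_ic_i\le\nabla^2f[Z-A\theta,Z-A\theta]+\sum_ir_i\Big(3a_i^2-2a_i\operatorname{rad}_i(Z)+2\operatorname{rad}_i([X,A]\theta)\Big).\tag{11}$$

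Let $u_i(s)$ be the logarithm of the norm of row $i$ of $e^{sX}(\theta+sZ)$, minus $\log\|w_i\|$. Then $u_i'(0)=a_i$ and $u_i''(0)=c_i-2a_i^2$. Let $U(s)$ multiply row $i$ by $u_i(s)$ and annihilate the free parameters.

The curve $e^{-U(s)}e^{sX}(\theta+sZ)$ lies in $\mathcal M_\rho$. It has the same loss as

$$\psi(s)=e^{-sX}e^{-U(s)}e^{sX}(\theta+sZ),$$

whose gains equal those of $\theta$. Expanding at $s=0$ gives

$$\psi'=Z-A\theta,\qquad\psi''=(A^2-U'')\theta+2[X,A]\theta-2AZ.$$

Second-order stationarity says that $\nabla^2f[\psi',\psi']+\sum_ir_i\operatorname{rad}_i(\psi'')\ge0$. This is (11).

**Step 2: two random tests.** Fix $0<t\le1$. Put $s_i=\operatorname{sign}(r_i^\circ)$, and let $S$ be the diagonal matrix of these signs within each weight matrix.

- *Rotation test.* Use (S1) with independent $\Omega_{kl}\sim\mathcal N(0,1/d)$ for $k<l$. On a read matrix, $X$ acts as $W\mapsto WH$ with $H=-\Gamma\Omega\Gamma^{-1}$. On a write matrix, set $Z=tS\Omega W$.
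- *Gain test.* Use (S2), with $H$ a diagonal matrix of independent random signs in each flat sublayer and $H=0$ in the others. On write matrices, set $Z=0$.

In both tests, set $Z=tSW(H+H^\top)$ on read matrices.

**Step 3: the left side of (11).** For a read row,

$$c_i=\hat w_i(HH^\top+H^2)\hat w_i^\top+(2ts_i+t^2s_i^2)\|\hat w_i(H+H^\top)\|^2.$$

In both tests, $\mathbb E(HH^\top+H^2)$ is diagonal. Equation (1), applied to (S2), gives $\sum_ir_i\hat w_{ik}^2=0$ over the read rows of each sublayer. The first term therefore contributes zero to $\mathbb E\sum_ir_ic_i$.

In the rotation test, (3) gives

$$\mathbb E\|\hat w_i(H+H^\top)\|^2=\sum_k\hat w_{ik}^2\,\frac1d\sum_l\Delta_{kl}^2\ge4\operatorname{spr}(\Gamma).$$

In the gain test, this quantity equals $4$ in flat sublayers. It is at most $C$ in both tests. By Assumption 4.3(c), its sum over the two tests is at least $4/M$.

For a write row in the rotation test,

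$$\|w_k\|^2c_k=(1+ts_k)^2\|(\Omega W)_k\|^2+\big\langle(\Omega^2W+2t\Omega S\Omega W)_k,w_k\big\rangle.$$

We have $\mathbb E\|(\Omega W)_k\|^2=d^{-1}\sum_{l\ne k}\|w_l\|^2$. The matrix $\mathbb E(\Omega S\Omega)$ is diagonal with entries $-d^{-1}\sum_{l\ne k}s_l$, and $\mathbb E\Omega^2=-(1-1/d)I$. All write rows have norm $1+O(\delta)$, and $1/d\le\delta$. Hence

$$\mathbb Ec_k=2t(s_k-\bar s)+O(\delta+t^2),$$

where $\bar s$ is the mean sign in the matrix. Moreover, $\sum_kr_k(s_k-\bar s)=\|r_W^\circ\|_1$. Write rows contribute nothing in the gain test.

Adding the two tests and using (5), the expected left sides total at least

$$ct\|r\|_1-C(\delta+t^2)\|r\|_1.\tag{12}$$

**Step 4: the right side of (11).** Each $\alpha_i=\operatorname{rad}_i(X\theta)$ is centered and subgaussian with variance proxy $C/d$:

- For a read row under rotation, this follows from (2) and Assumption 4.3(b).
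- For a write row, $\alpha_k=\sum_l\Omega_{kl}\langle w_l,w_k\rangle/\|w_k\|^2$ is Gaussian with variance at most $M^2/d$.
- For a row in the gain test, $\alpha_i$ is zero or equals $\sum_k\pm\hat w_{ik}^2$, and flatness applies.

The coefficient $\operatorname{rad}_i(Z)$ equals $2ts_i\alpha_i$ on read rows and $ts_i\alpha_i$ on write rows. Thus $|a_i|\le3|\alpha_i|$, and $\mathbb E\max_i\alpha_i^2\le C\delta^2$. Since $\mathbb E\|\Omega\|_{\rm op}^2\le C$,

$$\mathbb E\max_W\|(Z-A\theta)_W\|_{\rm op}^2\le C(t^2+\delta^2).$$

The commutator $[X,A]$ vanishes except on write matrices in the rotation test. There its radial coefficients are at most $C\|\Omega\|_{\rm op}\max_i|a_i|$ in absolute value, which has expectation at most $C\delta$. The expected right sides therefore total at most

$$C\kappa(t^2+\delta^2)+C\delta\|r\|_1.\tag{13}$$

**Step 5: choice of $t$.** Comparing (12) and (13) gives

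$$\big(ct-C\delta-Ct^2\big)\|r\|_1\le C\kappa(t^2+\delta^2).$$

Take $t=C_1\delta$ with $C_1$ sufficiently large. For sufficiently small $\delta$, we have $t\le1$ and the bracket is at least $ct/2$. Hence $\|r\|_1\le C\kappa\delta$. ∎

### A.5 Proof of Corollary 4.5

We follow the stable-set argument of [17]. Row norms never decrease, so the update is an analytic self-map of the connected set of pairs $(\theta,v)$ with $\theta\in\Theta$. The momentum step is a diffeomorphism because $\beta>0$. The parameter step has Jacobian determinant $1$ at $v=0$. The full Jacobian is therefore invertible almost everywhere, and preimages of null sets are null.

If $\theta_t\to\theta$, then $v_t\to\nabla f(\theta)$, and the limit is a fixed point with $\mathcal G=0$. On the tangent space of $\mathcal M_\rho$, let $H$ be the compression of $\nabla^2f$. Let $\Lambda$ multiply row $i$ by $r_i/\|w_i\|^2$ and annihilate the free parameters. The Riemannian Hessian is $H-\Lambda$.

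Suppose it has a negative eigenvalue. The symmetric matrix

$$(\lambda-1)I+\frac{\eta}{\epsilon_0}\Big(\frac{\lambda(1-\beta)}{\lambda-\beta}H-\Lambda\Big)$$

has a negative eigenvalue at $\lambda=1$ and is positive definite for large $\lambda$. It thus has a null vector $Y\ne0$ for some $\lambda>1$. Direct linearization shows that $\big(Y,\frac{1-\beta}{\lambda-\beta}\nabla^2f\,Y\big)$ is an eigenvector of the update with eigenvalue $\lambda$.

Split the state space into the generalized eigenspaces of modulus greater than one and at most one, with adapted norms. Consider two orbits in a small ball around the fixed point. If the first component of their difference dominates, it continues to dominate and grows geometrically. Hence the points whose orbits stay in the ball lie on a Lipschitz graph over the second subspace, which is a null set.

Countably many such balls cover all fixed points with negative curvature. A run converging to one of these points eventually stays in one ball. Its initial state therefore lies in a countable union of preimages of null sets. ∎
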